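\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}\setlist[enumerate]{label={\rm(\roman*)}}
\usepackage[breaklinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\indi}[1]{\mathbf{1}_{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}

\title{Mixed or Pure? Attrition without Randomization\\ in Timing Games with Two Brownian Factors}
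\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the symmetric equilibrium of a stochastic war of attrition, both firms concede at a state-dependent hazard rate. This requires randomization and exact symmetry. We show that with two Brownian state variables the outcome can be approximated without either. Along every sequence of possibly asymmetric games converging to the symmetric one, there are exact Markov perfect equilibria in pure strategies whose payoffs and outcomes converge to those of the mixed equilibrium. Payoffs converge locally in mean, and outcomes converge whenever the initial state has a density. We assume smooth payoffs, a strict second-mover advantage until preemption, a follower who loses from delay, a leader's waiting cost that is nonzero almost everywhere, and a finite-energy condition. With one state variable the conclusion is false. The equilibria come from saddle points of a potential, and a bound on the Morse index makes them pure. The theorem applies to the switching duopoly of Steg and Thijssen under explicit conditions on costs and drifts, which cover a growing new market together with a sufficiently declining old one.

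\medskip\noindent
\textbf{Keywords:} Stochastic timing games, war of attrition, preemption, purification, Markov perfect equilibrium, Morse index.

\noindent\textbf{JEL subject classification:} C62, C73, D43, L13

\noindent\textbf{MSC2020 subject classification:} 60G40, 91A55, 35R35, 58E05
\end{abstract}

\section{Introduction}\label{sec:intro}

Two firms share a market that cannot support both. Either can pay a sunk cost and move to a second market, and each hopes that the other will. Who moves, and when? \citet{ST15} study this question when the profits in the two markets follow correlated geometric Brownian motions. If the new market becomes attractive enough, the firms race for it as in \citet{FT85}. Before that they may fight a war of attrition in the sense of \citet{HWW88}: each moves at the hazard rate that just compensates its rival for waiting. \citet{Steg15} extends this \emph{attrition equilibrium} to general symmetric timing games.

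There are two objections to it as a prediction. Each firm must randomize at exactly the right rate, although it gains nothing by doing so. And the firms must be exactly alike. With a one-dimensional state, \citet{GKK22} show that Markov equilibria with hazard rates disappear under any difference in exit payoffs. \citet{DGM22} show that other mixed equilibria can exist in that case, but only with randomization on a discrete set of states. \citet{KK22} recover robustness by changing the concession game. To our knowledge, it has remained open whether the \emph{outcome} of the two-dimensional attrition equilibrium is close to a Markov equilibrium outcome when the firms differ slightly, or when they do not randomize.

We show that it is, even when both changes are made at once. Let the state be a planar Brownian motion. Theorem~\ref{thm:main} says that, along any sequence of games converging to a symmetric game, there are exact Markov perfect equilibria in pure strategies that reproduce the attrition equilibrium in the limit. The payoff functions converge locally in mean. If the initial state has a density, the law of the duration of the game converges too, and so does the law of the time, the state and the identity of the investor outside the preemption region. In particular, the symmetric game itself has infinitely many pure Markov equilibria, which accumulate at the mixed one. Unlike in \citet{Har73}, no private information is added.

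The assumptions are listed in Definition~\ref{def:adm}. Payoffs are smooth, there is a strict second-mover advantage until preemption, delay hurts the follower, and the leader's waiting cost vanishes only on a null set. We also need a finite-energy condition. It is mild on bounded state spaces, but it restricts the drifts in the unbounded model of Steg and Thijssen. Their second state variable is essential: with only one, the conclusion fails.

Existence of some pure equilibrium under conditions of this kind is classical \citep{BF77,Nagai87,CL90}, and \citet{Murto04} describes pure equilibria of a one-dimensional exit game. \citet{DGM24} and \citet{CS24} prove existence of mixed Markov equilibria in one dimension without a condition on the follower's drift. \citet{CO26} construct symmetric mixed equilibria of multidimensional preemption games. None of these results locates a pure equilibrium near a given mixed one.

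The proof has three parts. We first show that the game with costly investment rates has a potential, which is an even functional when the firms are identical. We then find saddle points whose Morse index is bounded and whose level is almost that of the attrition equilibrium or higher, and which survive asymmetry. Finally we let the cost of the rates vanish and show that the index bound yields pure strategies. The last part is the main difficulty, because limits of pure strategies can be mixed.

Several ideas are borrowed. That many small absorbing sets act like a killing rate is known from \citet{RT75} and \citet{CM82}, and we identify the limiting outcome by Tartar's method of oscillating test functions, as in the latter paper. The min-max argument combines ideas of \citet{Clark72}, \citet{BB81} and \citet{DL95} with the index estimate of \citet{LS88}. Using an index bound to confine bad behaviour to finitely many points is familiar from minimal surfaces; see, e.g., \citet{Gua18}.

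Section~\ref{sec:model} sets up the model and Section~\ref{sec:informal} explains the mechanism. Section~\ref{sec:formal} contains the formal analysis. Section~\ref{sec:example} applies it to the switching duopoly, Section~\ref{sec:one} compares it with the one-factor case, and Section~\ref{sec:concl} concludes. The estimates behind purity are proved in the appendix.

\section{A Model of Attrition with Two Factors}\label{sec:model}

The state $\xi$ is a Brownian motion in $\R^2$ with generator $\Delta$. It starts in a connected open set $D$, which it leaves at time $\tau_D\le\infty$. The discount rate is $r>0$. Drift and correlation can be removed by a transformation; see Section~\ref{sec:example}. For a function $\varphi$ on $D$ write
\[
\varphi[t]:=e^{-rt}\varphi(\xi_t)\indi{t<\tau_D},\qquad G\varphi(x):=E_x\int_0^\infty\varphi[t]\,dt,\qquad \cL\varphi:=r\varphi-\Delta\varphi .
\]
Let $\cH:=H^1_0(D)$, with inner product $\ip uv:=\int(\nabla u\cdot\nabla v+ruv)$ and norm $\|\cdot\|$. We call $V$ a supersolution if $\cL V\ge0$ in distributions, and then use its lower semicontinuous version. Subsolutions are defined by $\cL V\le 0$.

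Throughout, $i\in\{1,2\}$ is a firm and $j$ is its rival. If $i$ alone invests first, at time $t<\tau_D$, it receives the leader payoff $\ell_i[t]$ and $j$ receives the follower payoff $f_j[t]$. Simultaneous investment gives each firm at most its follower payoff. If nobody invests before $\tau_D$, both receive zero. One may think of $\tau_D$ as the time of preemption, when each firm obtains its follower value, and of all payoffs as measured relative to the expectation of that value.

Fix an open set $N\subset D$ and a nonnegative function $\gamma\in\cH$.

\begin{definition}\label{def:adm}
A game $\Gamma=(\ell_1,f_1,\ell_2,f_2)$ with payoffs in $C^\infty(D)$ is \emph{admissible} if, for $i=1,2$,
\begin{enumerate}
\item $g_i:=f_i-\ell_i>0$;
\item $k_i:=\cL f_i>0$ and $f_i=Gk_i$;
\item $c_i:=\cL\ell_i$ vanishes only on a Lebesgue null set, and $\{c_i\ge0\}\subset N$;
\item $\ell_i\le\gamma$ on $D$ and $f_i\le\gamma$ on $N$.
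\end{enumerate}
Admissible games $\Gamma^\nu$ \emph{converge} to $\Gamma$ if their payoff functions converge uniformly on $N$ and in $C^2_\loc(D)$.
\end{definition}

Here $g_i$ is the second-mover advantage, and $k_i$ and $c_i$ are the flow costs of delay to the follower and the leader. The cost $c_i$ may change sign. Condition (iv) is the finite-energy condition. If $D$ and the $k_i$ are bounded, it holds with $N=D$ and $\gamma$ a multiple of $G1$.

A firm whose rival never invests in $D$ has the stand-alone value
\[
V_i^*(x):=\sup_\tau E_x\,\ell_i[\tau].
\]
By the theory of the obstacle problem \citep{BL82}, $V_i^*$ is the element of least norm in $\{V\in\cH: V\ge\ell_i\}$. It is a supersolution, it lies in $W^{2,p}_\loc$ for all $p<\infty$, and
\[
\mu_i^*:=\cL V_i^*=c_i\indi{\{V_i^*=\ell_i\}}\quad\text{a.e.}
\]
In a symmetric game we drop the subscripts. In the \emph{attrition equilibrium} of \citet{ST15} and \citet{Steg15}, each firm invests at the hazard rate $\lambda^*(\xi_t)$, where
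\begin{equation}\label{eq:rate}
\lambda^*:=\mu^*/g,
\end{equation}
and obtains $V^*$. Given the path of the state, the probability that nobody has invested by time $t<\tau_D$ is $R_t:=\exp(-2\int_0^t\lambda^*(\xi_s)\,ds)$. We call $\supp\mu^*$ the attrition region. It is nonempty if $\ell>0$ somewhere.

\section{An Informal Preview of the Argument}\label{sec:informal}

This section is heuristic and is not used in the proofs.

Suppose that firm 2 invests as soon as the state enters one of many tiny discs, placed on a grid of mesh $h$. If their radius is about $\exp(-2\pi/(\lambda h^2))$, then on a large scale firm 2 seems to invest at rate $\lambda$. Firm 1's value has a narrow peak at each disc. Between the peaks it sags, because waiting is costly. If $\lambda$ is close to $\lambda^*$, the value may just touch the leader payoff at the bottom of each valley. Firm 1's best reply is then another array of tiny discs. Two interlaced arrays could thus form a pure equilibrium in which the fluctuations of the state do the randomizing.

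Constructing such arrays directly looks hard. Their sizes and positions must satisfy a large system of free boundary conditions, and best replies amplify errors. We therefore look for them indirectly, as saddle points of a functional $J$ of half the difference between the firms' values. The attrition equilibrium corresponds to the origin. Because $J$ is even, the Borsuk--Ulam theorem gives saddle points at levels that are almost as high as that of the origin, and a small asymmetry cannot remove them.

Why should they be pure? A firm that randomizes is indifferent, so it reacts infinitely strongly to a small change in its rival's strategy. The rival reacts in turn, and the loop creates an unstable direction. Randomization at many points creates many unstable directions. A saddle point with at most $n$ unstable directions therefore leaves room for strategically relevant randomization at only finitely many points, and a planar Brownian motion never hits them.

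\section{Formal Analysis of Pure Markov Equilibria}\label{sec:formal}

We define equilibria in Section~\ref{subsec:game} and construct saddle points in Section~\ref{subsec:pot}. Section~\ref{subsec:pure} turns them into pure equilibria, and Section~\ref{subsec:conv} proves convergence. All games are admissible.

\subsection{Strategies and Equilibrium}\label{subsec:game}

\begin{definition}
A \emph{pure Markov strategy} is a Borel set $S_i\subset D$. Firm $i$ plans to invest at $\tau_i:=\inf\{t\in[0,\tau_D):\xi_t\in S_i\}$, with $\inf\emptyset=\infty$. A \emph{pure Markov equilibrium} is a pair of disjoint such sets for which, from every initial state, each $\tau_i$ is a best reply to $\tau_j$ among all stopping times.
\end{definition}

Randomized deviations are mixtures of stopping times, so they are unprofitable too. By the strong Markov property, the equilibrium is subgame perfect.

We will use the following maximum principle.

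\begin{lemma}\label{lem:mp}
A nonnegative subsolution in $H^1_\loc(D)$ that is dominated by an element of $\cH$ is zero. A supersolution $V\in\cH$ with $V\ge\ell_i$ on $N$ satisfies $V\ge\ell_i$ on $D$.
\end{lemma}

\begin{proof}
Let $\varphi\in\cH$ dominate the subsolution $p$, and exhaust $D$ by smooth domains $D_n\Subset D$. On $D_n$, $p$ is at most $\varphi$ minus its orthogonal projection onto $H^1_0(D_n)$. This difference tends to zero. For the second claim, $(\ell_i-V)^+$ vanishes on $N$ and is a subsolution on $\{c_i<0\}$. These open sets cover $D$. Moreover $V\ge0$, so $(\ell_i-V)^+\le\gamma$.
\end{proof}

\subsection{A Potential and Its Saddle Points}\label{subsec:pot}

For $\eps>0$ put $\Theta(a):=(a^+/\eps)^3$. Choose $\chi=\chi_\eps\in C_c^\infty(N)$ with $0\le\chi\le1$, such that $\chi=1$ on any given compact subset of $N$ for small $\eps$. Let $\Lambda$ be smooth and convex, with $\Lambda(u)=u^+$ for $|u|\ge\kappa$. The number $\kappa>0$ will be small, depending on $\eps$ and on the one or two games under consideration. For $V_1,V_2\in\cH$ set
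\[
a_i:=\ell_i-V_i,\qquad u_i:=f_i-V_i=g_i+a_i,\qquad
H(V_1,V_2):=\chi\bigl[\Lambda(u_2)\Theta(a_1)+\Lambda(u_1)\Theta(a_2)\bigr].
\]
The potential is the functional on $\cH$ given by
\begin{equation}\label{eq:J}
J(U):=\|U\|^2-\min_{W\in\cH}\Bigl\{\|W\|^2+\int H(W+U,W-U)\Bigr\}.
\end{equation}
It is even if the game is symmetric. Further put
\[
\theta_i:=\chi\Theta(a_i),\qquad\lambda_i:=\chi\Theta'(a_i),\qquad K_i:=\chi\Theta''(a_i)\,u_j,\qquad\rho:=\lambda_1+\lambda_2 .
\]
Let $G_\rho$ denote the Green operator of $\cL+\rho$ on $D$, as well as its kernel, and let $\|v\|_\rho^2:=\|v\|^2+\int\rho v^2$. The Morse index of a critical point is the largest dimension of a subspace on which the second derivative is negative definite.

\begin{lemma}\label{lem:pot}
For all sufficiently small $\kappa$ the following hold.
\begin{enumerate}
\item $J$ is $C^2$, satisfies the Palais--Smale condition and has Fredholm second derivatives. The minimizer $W=W(U)$ is unique, $W\ge0$, $\|W\|\le2\|\gamma\|$, and $J(U)\ge\|U\|^2-4\|\gamma\|^2$.
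\item If $U$ is critical, then $V_1:=W+U$ and $V_2:=W-U$ are $C^3$ and satisfy $0\le V_i\le f_i$, $\|V_i\|\le\|\gamma\|$, $\ip{V_1}{V_2}\le-J(U)$ and
\begin{equation}\label{eq:sys}
\cL V_i=\theta_i+\lambda_ju_i .
\end{equation}
\item If $U$ has Morse index at most $n$, then the quadratic form
\begin{equation}\label{eq:form}
2\int\sigma_1G_\rho\sigma_2-\int\frac{\sigma_1^2}{K_1}-\int\frac{\sigma_2^2}{K_2}
\end{equation}
is not positive definite on any $(n+1)$-dimensional space of pairs $(\sigma_1,\sigma_2)$, where each $\sigma_i$ is $K_i$ times a bounded function and $0/0:=0$.
\end{enumerate}
\end{lemma}

System \eqref{eq:sys} consists of the Bellman equations of a game in which firm $i$ chooses its investment rate $\lambda_i$ at a convex cost.

\begin{proof}
(i) As a function of $W$, each term of $H$ is a product of nonnegative, nonincreasing convex functions. It is therefore convex and nonincreasing. So the minimizer is unique, and it is a supersolution, hence nonnegative. The function $H$ is $C^2$ with polynomial growth, and $\cH$ embeds compactly into every $L^p(\supp\chi)$, $p<\infty$. By the implicit function theorem $W(\cdot)$ is $C^1$, so $J$ is $C^2$. Its second derivative is twice the identity plus a compact operator.

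Take $\kappa\le f_1,f_2$ on $\supp\chi$. Where $W\ge2\gamma$ on $\supp\chi$, one of the $V_i$ is at least $f_i+\kappa$, and then $\Lambda(u_i)=\Theta(a_i)=0$. Thus
\begin{equation}\label{eq:H0}
H(W+U,W-U)=0\quad\text{wherever }W\ge2\gamma .
\end{equation}
The competitor $2\gamma$ in \eqref{eq:J} gives both bounds. Hence $J$ is coercive and $\nabla J(U)-2U$ is a compact map, which implies the Palais--Smale condition.

(ii) The pair $(V_1,V_2)$ is a critical point of $\ip{V_1}{V_2}+\int H$, with value $-J(U)$. This gives the bound on $\ip{V_1}{V_2}$ and
\[
\cL V_i=\chi\bigl[\Lambda'(u_j)\Theta(a_i)+\Lambda(u_i)\Theta'(a_j)\bigr]\ge0 .
\]
So $V_i$ is $C^3$ and nonnegative. In particular $\lambda_j\le\chi\Theta'(\ell_j)$, a bound independent of $\kappa$. Fix $\zeta\in C_c^\infty(D)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\supp\chi$, and take $\kappa<g_i$ on $\supp\chi$. On $\{u_i<\kappa\zeta\}$ we have $\theta_i=0$ and $\Lambda(u_i)\le\kappa$. For small $\kappa$ it follows that on this set
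\[
\cL(\kappa\zeta-u_i)\le\kappa|\cL\zeta|+\kappa\chi\Theta'(\ell_j)-k_i\le0 .
\]
Since $(\kappa\zeta-u_i)^+\le\kappa\zeta+V_i$, Lemma~\ref{lem:mp} gives $u_i\ge\kappa\zeta$. Hence $V_i\le f_i$, and on $\supp\chi$ only the linear part of $\Lambda$ is used. This proves \eqref{eq:sys}. Finally $V_i\le\gamma$ on $\supp\chi$, so $\|V_i\|^2=\int V_i\,\cL V_i\le\ip{\gamma}{V_i}$.

(iii) Differentiating twice gives
\[
-J''(U)(\varphi,\varphi)=\min_{\psi\in\cH}\Bigl\{2\|\psi\|_\rho^2-2\|\varphi\|_\rho^2+\int K_1(\psi+\varphi)^2+\int K_2(\varphi-\psi)^2\Bigr\}.
\]
Use $K_iv^2\ge2\sigma_iv-\sigma_i^2/K_i$ in the two integrals, minimize over $\psi$, and choose $\varphi=\frac12G_\rho(\sigma_1+\sigma_2)$. The resulting lower bound is \eqref{eq:form}. On a space where \eqref{eq:form} is positive definite, the map $(\sigma_1,\sigma_2)\mapsto\varphi$ is therefore injective, and $J''(U)$ is negative definite on its image.
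\end{proof}

We use the following known result (\citealp{LS88}; \citealp[Chapter~10]{Gho93}). Let a $C^2$ functional on a Hilbert space satisfy the Palais--Smale condition and have Fredholm second derivatives. Let $h$ be a continuous map from the sphere $\mathbb S^{m-1}$ into the space, $m\ge1$. Let $c$ be the infimum, over all continuous extensions of $h$ to the $m$-ball, of the maximum of the functional on the image. If $c$ exceeds the maximum on $h(\mathbb S^{m-1})$, then there is a critical point at level $c$ with Morse index at most $m$.

\begin{proposition}\label{prop:minmax}
Let $\Gamma$ be symmetric, with stand-alone value $V^*$, and let $\delta>0$. There are $n\in\mathbb N$ and $d>0$ with the following property. If the payoffs of a game $\tilde\Gamma$ differ from those of $\Gamma$ by at most $d$ on $N$, then for every $\eps$ its potential $\tilde J$ has a critical point $U$ of Morse index at most $n$ with
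\[
\tilde J(U)\ge-\|V^*\|^2-2\delta .
\]
\end{proposition}

\begin{proof}
Let $J$ be the potential of $\Gamma$ and $J_*:=-\|V^*\|^2$. For $m\ge1$, let $s_m$ be the infimum of $\max J\circ h$ over odd continuous maps $h\colon\mathbb S^{m-1}\to\cH$. Then $s_1=\inf J$. Put $s_0:=-\infty$.

The competitor $W=V^*+|U|$ makes $H$ vanish, so
\[
J(U)\ge J_*-2\ip{V^*}{|U|}.
\]
If $U_n\rightharpoonup0$ in $\cH$, then $|U_n|\rightharpoonup0$ as well. So there is $n$ such that $2\ip{V^*}{|U|}\le\delta$ whenever $\|U\|\le2\|\gamma\|$ and $U$ is orthogonal to the first $n$ vectors of a fixed orthonormal basis. For $\|U\|>2\|\gamma\|$ we have $J(U)\ge0$. By the Borsuk--Ulam theorem, every odd map on $\mathbb S^n$ takes a value orthogonal to these $n$ vectors. Hence $s_{n+1}\ge J_*-\delta$, with $n$ independent of $\eps$.

Let $\eta:=\delta/(4n+4)$ and $t_m:=\max(s_m,J_*-2\delta)$. Since $t_{n+1}-t_0\ge\delta$, some $m\in\{0,\dots,n\}$ satisfies
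\begin{equation}\label{eq:gap}
s_{m+1}\ge t_m+4\eta .
\end{equation}

Put $\beta:=\min(d,2\gamma)$, and note that $\|\beta\|\to0$ as $d\to0$. By monotonicity and \eqref{eq:H0}, for $W\ge0$ the function $H$ of either game at $W+\beta$ is at most that of the other game at $W$. Hence $|\tilde J-J|\le4\|\gamma\|\|\beta\|+\|\beta\|^2$. Choose $d$ so that this is at most $\eta$.

If $m=0$, take a minimizer of $\tilde J$. Its level is at least $s_1-\eta\ge t_0$. If $m\ge1$, choose an odd $h$ on $\mathbb S^{m-1}$ with $J\circ h\le t_m+\eta$, so that $\tilde J\circ h\le t_m+2\eta$. Any extension of $h$ to the ball, together with its reflection, forms an odd map on $\mathbb S^m$. As $J$ is even, $J$ reaches $s_{m+1}$ on the extension itself. By \eqref{eq:gap}, $\tilde J$ reaches $t_m+3\eta$ there. The quoted result now applies.
\end{proof}

\subsection{From Bounded Index to Pure Equilibria}\label{subsec:pure}

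Fix a game, not necessarily symmetric. Take critical points of Morse index at most $n$ along a sequence $\eps\to0$, with associated functions $V_i^\eps,a_i^\eps,u_i^\eps,\theta_i^\eps$. Put $m_i^\eps:=\lambda_iu_j^\eps$. This is the flow benefit that firm $j$ derives from firm $i$'s investment rate. By Lemma~\ref{lem:pot},
\begin{equation}\label{eq:dual}
\int|\varphi|\,(\theta_j^\eps+m_i^\eps)\le\|\gamma\|\,\|\varphi\|\qquad(\varphi\in\cH).
\end{equation}
Along a subsequence, $V_i^\eps\rightharpoonup V_i$ in $\cH$ and $m_i^\eps\to m_i$ vaguely on $D$. From now on $V_i$, $a_i$ and $u_i$ refer to the limit. The $V_i$ are supersolutions. Define
\[
Q_i:=\{V_i=\ell_i\},\qquad Z_i:=\supp m_i\subset D .
\]

\begin{lemma}\label{lem:limit}
\begin{enumerate}
\item $V_i^*\le V_i\le f_i$, the set $Q_i$ is closed in $D$, and $Z_i\subset Q_i\subset N$.
\item $\cL V_1=\cL V_2=0$ outside $Z_1\cup Z_2$, and $u_j=0$ a.e.\ on $Q_i\setminus Z_j$.
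\item $m_j(Q_i\setminus Z_i)=0$.
\item $\ip{V_i^*}{V_j}\le\liminf_\eps\ip{V_1^\eps}{V_2^\eps}$.
\end{enumerate}
\end{lemma}

\noindent{\it Proof:} See appendix.\medskip

If firm $i$ invests for sure at $x$, its rival obtains the follower payoff, so $u_j(x)=0$. Points of $Z_i$ with $u_j>0$ are thus the candidates for randomization. The next result is the key step.

\begin{proposition}\label{prop:finite}
\begin{enumerate}
\item $Z_1\cap Z_2$ has at most $n$ points.
\item For each $i$, at most $n$ points $x\in Z_i$ with $u_j(x)>0$ lie on the boundary of some component of $D\setminus Z_i$ that meets $Z_j$.
\end{enumerate}
\end{proposition}

\noindent{\it Proof:} See appendix.\medskip

Let $S_i$ be the set of regular points of $Z_i$, i.e., the points from which $\xi$ a.s.\ visits $Z_i$ at arbitrarily small positive times. We recall three classical facts \citep{Doob84}. Finite sets are polar, i.e., a.s.\ not visited at positive times. The set $Z_i\setminus S_i$ is polar, so that $\tau_i=\inf\{t\in(0,\tau_D):\xi_t\in Z_i\}$ a.s. And locally bounded supersolutions are continuous along Brownian paths.

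\begin{proposition}\label{prop:eql}
The pair $(S_1,S_2)$ is a pure Markov equilibrium. Its payoff functions $\hat V_j$ satisfy $V_j\le\hat V_j\le f_j$ and $\cL\hat V_j\ge0$, with $\cL\hat V_j=0$ outside $Z_1\cup Z_2$. Moreover
\begin{equation}\label{eq:level}
\int\hat V_j\,\mu_i^*\le\liminf_\eps\ip{V_1^\eps}{V_2^\eps}.
\end{equation}
\end{proposition}

\begin{proof}
Since $0\le V_i\le Gk_i$, the process $V_i[t]$ is a continuous supermartingale of class (D) that vanishes at $\tau_D$. By Lemma~\ref{lem:limit} it dominates $\ell_i[t]$ and is a martingale up to $\tau_1\wedge\tau_2$.

Suppose $x\in S_1\cap S_2$. As $Z_1\cap Z_2$ is finite, the path from $x$ visits $Z_2\setminus Z_1$ and then returns to $Z_1$, at arbitrarily small times. At each such return $u_2=0$, by Proposition~\ref{prop:finite}(ii). This contradicts the continuity of $u_2(\xi_t)$ at $t=0$, because $u_2(x)=g_2(x)>0$. So the sets are disjoint.

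We check optimality for firm 2. From $x\in S_1$ it receives $f_2(x)$ and cannot do better. From $x\notin S_1$ we have $\tau_1>0$. During $(0,\tau_1\wedge\tau_D)$ the path stays in one component $\Omega$ of $D\setminus Z_1$, which is not random by Blumenthal's zero-one law.

If $\Omega$ meets $Z_2$, then $V_2[\tau_1]=f_2[\tau_1]$ a.s.\ by Proposition~\ref{prop:finite}(ii). Any stopping time $\tau$ thus yields at most $E_xV_2[\tau\wedge\tau_1]\le V_2(x)$. Since $Z_2\subset Q_2$, the time $\tau_2$ yields exactly $V_2(x)$.

If $\Omega$ does not meet $Z_2$, then firm 2 waits for its rival. At any $t<\tau_1$ the conditional value of doing so is at least the conditional expectation of $V_2[\tau_1]$. This equals $V_2[t]\ge\ell_2[t]$, so waiting is optimal. We have proved the equilibrium property and $\hat V_2\ge V_2$.

As $f_2[t]$ is a supermartingale, $\hat V_2\le f_2$. For the same reason, waiting until time $t$ and then following the equilibrium strategy yields at least $E_x\hat V_2[t]$. Hence $E_x\hat V_2[t]\le\hat V_2(x)$, and $\cL\hat V_2\ge0$. Equality outside $Z_1\cup Z_2$ follows from the strong Markov property.

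For \eqref{eq:level}, by Lemma~\ref{lem:limit}(iv) it suffices to show that $\hat V_2=V_2$ a.e.\ on $\{\mu_1^*>0\}$. On $Z_1$ both functions equal $f_2$ a.e., by Lemma~\ref{lem:limit}(ii). They also agree on every component of $D\setminus Z_1$ that meets $Z_2$. On any other component, $V_1(x)=E_x\ell_1[\tau_1]\le V_1^*(x)\le V_1(x)$, and so $\mu_1^*=\cL V_1=0$ there.
\end{proof}

\subsection{Convergence to the Attrition Equilibrium}\label{subsec:conv}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a symmetric admissible game with $\ell>0$ somewhere. Let $\Gamma^\nu$ be admissible games, symmetric or not, that converge to $\Gamma$. For all large $\nu$ there are pure Markov equilibria $(S_1^\nu,S_2^\nu)$ of $\Gamma^\nu$ with the following properties.
\begin{enumerate}
\item Both firms' payoff functions converge to $V^*$ in $L^1_\loc(D)$.
\item Let the initial state have any density on $D$. For $i=1,2$, $\alpha>0$ and $\varphi\in C_c(D)$,
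\[
E\bigl[e^{-\alpha\tau_i^\nu}\varphi(\xi_{\tau_i^\nu})\indi{\tau_i^\nu<\tau_j^\nu}\bigr]\longrightarrow
E\int_0^{\tau_D}e^{-\alpha t}\varphi(\xi_t)\,\lambda^*(\xi_t)R_t\,dt .
\]
Moreover, the duration $\tau_1^\nu\wedge\tau_2^\nu\wedge\tau_D$ converges in law on $[0,\infty]$ to the duration of the attrition equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:minmax} with numbers $\delta_\nu$ that tend to zero slowly enough. For each fixed large $\nu$, let $\eps\to0$. Lemma~\ref{lem:pot}(ii) and Proposition~\ref{prop:eql} give pure Markov equilibria with
\begin{equation}\label{eq:close}
\hat V_j^\nu\ge V_j^{*\nu},\qquad\int\hat V_j^\nu\mu_i^{*\nu}\le\|V^*\|^2+2\delta_\nu .
\end{equation}

\emph{Step 1: stand-alone values.} Let $d_\nu$ be the uniform distance of the payoffs on $N$, and $\beta_\nu:=\min(d_\nu,2\gamma)$. The element of least norm among those that dominate an obstacle on $N$ is a supersolution. By Lemma~\ref{lem:mp} it is therefore the stand-alone value. On $N$ we have $V^*+\beta_\nu\ge\ell_i^\nu$ and $V_i^{*\nu}+\beta_\nu\ge\ell$. So $V_i^{*\nu}+\beta_\nu$ is feasible for the limit problem and has norm at most $\|V^*\|+2\|\beta_\nu\|$. It follows that $V_i^{*\nu}\to V^*$ in $\cH$. The $\mu_i^{*\nu}$ are locally uniformly bounded. Hence the convergence is also locally uniform, and $\mu_i^{*\nu}\to\mu^*$ weak$^*$ in $L^\infty_\loc$.

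\emph{Step 2: payoffs.} The $\hat V_j^\nu$ are locally uniformly bounded supersolutions, hence bounded in $H^1_\loc$. Write a limit point, weak in $H^1_\loc$ and strong in $L^2_\loc$, as $V^*+e$. By \eqref{eq:close} and Step~1,
\[
0\le\int(\hat V_j^\nu-V_j^{*\nu})\mu_i^{*\nu}\le\|V^*\|^2+2\delta_\nu-\ip{V_i^{*\nu}}{V_j^{*\nu}}\longrightarrow0 .
\]
So $e\ge0$ and $\int e\mu^*=0$. Being lower semicontinuous, $e$ vanishes on $\supp\mu^*$. Also $\cL e\ge-\mu^*$. On each component of $D\setminus\supp\mu^*$, therefore, $e$ is either zero or strictly positive.

Suppose it is positive on some component. Since $D$ is connected and $\mu^*\ne0$, that component contains an open disc whose closure lies in $D$ and touches $\supp\mu^*$ at a point $x$. By Hopf's lemma, the mean of $e$ over the disc $B_s(x)$ is at least a positive multiple of $s$ for small $s$. But $e(x)=0$ and $\Delta e$ is locally bounded above, so this mean is $O(s^2)$. Hence $e=0$, which proves (i).

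\emph{Step 3: outcomes.} By approximation in total variation, we may assume that the initial density $p$ is bounded with compact support. Fix $\alpha>0$ and let $T^\nu:=\tau_1^\nu\wedge\tau_2^\nu\wedge\tau_D$. Define the occupation density $o^\nu$ by
\[
\int\varphi\,o^\nu=E\int_0^{T^\nu}e^{-\alpha t}\varphi(\xi_t)\,dt ,
\]
and let $\omega_i^\nu$ be the measure for which $\int\varphi\,d\omega_i^\nu$ is the left side in (ii). The function $o^\nu$ is the solution of $(\alpha-\Delta)o^\nu=p$ in $H^1_0(D\setminus(Z_1^\nu\cup Z_2^\nu))$. So it is bounded in $\cH$, and it is dominated by the corresponding solution $\bar o\in\cH\cap L^1$ on $D$. Pass to limit points $o$ and $\omega_i$. Dynkin's formula gives
\begin{equation}\label{eq:balance}
(\alpha-\Delta)o+\omega_1+\omega_2=p .
\end{equation}
Since $Z_i^\nu\subset\{V_i^{*\nu}=\ell_i^\nu\}$, Step~1 shows that both $\omega_i$ are carried by $\{V^*=\ell\}$.

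Let $\zeta\in C_c^\infty(D)$. Up to $T^\nu$, the process $\hat V_j^\nu[t]$ is a continuous martingale that ends at the realized payoff. It\^o's formula for $e^{-\alpha t}(\zeta\hat V_j^\nu)(\xi_t)$ yields
\[
\int\zeta\,(f_j^\nu\,d\omega_i^\nu+\ell_j^\nu\,d\omega_j^\nu)=\int p\,\zeta\hat V_j^\nu+\int o^\nu\bigl[\hat V_j^\nu(\Delta+r-\alpha)\zeta+2\nabla\zeta\cdot\nabla\hat V_j^\nu\bigr].
\]
In $L^2_\loc$, $o^\nu$ converges strongly and $\nabla\hat V_j^\nu$ weakly. In the limit, therefore,
\[
\int\zeta\,(f\,d\omega_i+\ell\,d\omega_j)=\int p\,\zeta V^*+\int o\,(\Delta-\alpha)(\zeta V^*)+\int\zeta\,o\,\mu^* .
\]
By \eqref{eq:balance}, the first two terms on the right add up to $\int\zeta\ell\,d(\omega_1+\omega_2)$. Hence $g\,\omega_i=o\,\mu^*$, that is, $\omega_i=\lambda^*o$. So $(\alpha-\Delta+2\lambda^*)o=p$.

The occupation density $o^*$ of the attrition equilibrium solves the same equation. By Kato's inequality, $|o-o^*|$ is a subsolution for $\alpha-\Delta$, and it is dominated by $\bar o$. Lemma~\ref{lem:mp}, with $\alpha$ in place of $r$, gives $o=o^*$. This identifies $\omega_i$. Finally $\int o^\nu\to\int o^*$ by dominated convergence, so the Laplace transforms of $T^\nu$ converge.
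\end{proof}

\begin{remark}
The investment sets become fine and interlaced. Every disc in $D$ that meets the attrition region is charged by both $\omega_i$, so it eventually meets both $S_1^\nu$ and $S_2^\nu$. Yet the area of $S_i^\nu$ in any compact set tends to zero. This follows from (i), because $\hat V_j^\nu-V^*\ge g/2$ on that part of $S_i^\nu$ for large $\nu$.

One may take $\Gamma^\nu=\Gamma$. In a pure equilibrium the two measures $\omega_i^\nu$ are mutually singular, whereas their limits are equal and nonzero. So $\Gamma$ has infinitely many pure Markov equilibria.
\end{remark}

\section{An Example: The Switching Duopoly}\label{sec:example}

In \citet{ST15}, the monopoly profits $X$ and $Y$ in the old and the new market are positive geometric Brownian motions. They have drifts $\mu_X,\mu_Y<r$, volatilities $\sigma_X,\sigma_Y>0$ and a correlation in $(-1,1)$. Switching costs $I>0$. After a switch, the running costs in the two markets are $c_A$ and $c_B$. We let the running cost before the switch, $c_0^i$, depend on the firm. Up to a common constant, firm $i$'s leader and follower payoffs are
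\[
L^i_t=E_t\int_t^\infty e^{-rs}(Y_s-\bar y_i)\,ds,\qquad F^i_t=E_t\int_t^\infty e^{-rs}(X_s-c_A+c_0^i)\,ds,
\]
where $\bar y_i:=c_B-c_0^i+rI$. Both firms have the same preemption region,
\[
\cP=\Bigl\{y>y_\cP+\frac{r-\mu_Y}{r-\mu_X}\,x\Bigr\},\qquad y_\cP:=(r-\mu_Y)\Bigl(\frac{c_B-c_A}{r}+I\Bigr).
\]
As in that paper, we assume $y_\cP\ge0$, and at the hitting time $\tau_\cP$ the firms play the preemption equilibrium of \citet{RS17}, with payoffs $F^i$. Purity refers to play before $\tau_\cP$.

Let $\Sigma$ be the covariance matrix of $(\log X,\log Y)$ per unit of time, and put
\[
(p_X,p_Y):=\bigl(\mu_X-\sigma_X^2/2,\ \mu_Y-\sigma_Y^2/2\bigr)\,\Sigma^{-1}.
\]

\begin{corollary}\label{cor:ST}
Suppose that
\begin{equation}\label{eq:par}
c_A\le c_0<c_A+\mu_Y\Bigl(\frac{c_B-c_A}{r}+I\Bigr),\qquad p_X<-1,\qquad p_X+p_Y<-1 .
\end{equation}
Consider any sequence of switching games with costs $c_0^1,c_0^2\ge c_A$ that both tend to $c_0$. Then all but finitely many have pure Markov equilibria, and these can be chosen to converge, in the sense of Theorem~\ref{thm:main}, to the equilibrium of \citet{ST15} for the common cost $c_0$.
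\end{corollary}

\begin{proof}
The process $\xi=\sqrt2\,\Sigma^{-1/2}(\log X,\log Y)^\top$ has generator $\Delta+2b\cdot\nabla$, where $e^{b\cdot\xi}=\varpi:=X^{p_X}Y^{p_Y}$. By Girsanov's theorem we may remove the drift if we multiply all payoffs by $\varpi$ and replace $r$ by $r+|b|^2$. Best replies and the rate \eqref{eq:rate} are unchanged. Let $D$ correspond to the complement of $\overline\cP$, and subtract the martingale $E_tF^i_{\tau_\cP}$ from firm $i$'s payoffs. Since $L^i=F^i$ at $\tau_\cP$, we obtain
\[
f_i=Gk_i,\quad k_i=\varpi\,(x-c_A+c_0^i)>0,\qquad\ell_i=Gc_i,\quad c_i=\varpi\,(y-\bar y_i).
\]
We have $\ell>0$ where $y$ exceeds the threshold of the unconstrained leader's problem, because any delay is strictly suboptimal there.

The upper bound on $c_0$ in \eqref{eq:par} says that $\bar y>y_\cP$. Choose $y_\cP<y''<y'<\bar y$ and let $N:=D\cap\{y>y'\}$. On $D\cap\{y>y''\}$, both $y$ and $x/y$ are bounded away from zero, and
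\[
\varpi x=(x/y)^{p_X+1}\,y^{p_X+p_Y+1}.
\]
By \eqref{eq:par}, this function is bounded there and square integrable in logarithmic coordinates. On the same set, $\varpi$, $k_i$, $|c_i|$ and $f_i$ are at most a constant times $\varpi x$.

Let $\zeta$ be a smooth nondecreasing function of $\log y$ that rises from $0$ at $y''$ to $1$ at $y'$. If $\tilde k$ is the restriction of $k_i$ to a compact set and $\tilde f=G\tilde k$, then
\[
\|\zeta\tilde f\|^2=\int\zeta^2\tilde f\tilde k+\int\tilde f^2|\nabla\zeta|^2 .
\]
This is bounded independently of the compact set, so $\zeta f_i\in\cH$. Now take $\gamma:=\zeta f+Gc^+$, computed for a running cost slightly above $c_0$. Definition~\ref{def:adm} then holds for all but finitely many of the games. They converge, because $f_i-f=\ell_i-\ell=(c_0^i-c_0)G\varpi$ and $G\varpi\le\varpi/r$.

Theorem~\ref{thm:main} applies. Returning to the original measure replaces $\alpha$, $p$ and $\varphi$ in Step~3 of its proof by $\alpha+|b|^2$, $p/\varpi$ and $\varpi\varphi$. The majorant $\varpi\bar o$ has integral at most $1/\alpha$, so the durations converge as well.
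\end{proof}

Without running costs, the first condition in \eqref{eq:par} is $\mu_Y>0$. With independent markets, the other two are $\mu_X<-\sigma_X^2/2$ and $\mu_X/\sigma_X^2+\mu_Y/\sigma_Y^2<0$. A correlated example without running costs is $r=.1$, $\sigma_X=\sigma_Y=.25$, correlation $.4$, $\mu_Y=.04$ and $\mu_X=-.07$.

\begin{remark}
Suppose only that $c_0^i\ge c_A$, and modify the game so that it also ends, with follower payoffs, when $\xi$ leaves a large bounded connected open subset of $D$. The finite-energy condition is then automatic, and Theorem~\ref{thm:main} applies for all drifts $\mu_X,\mu_Y<r$. For the unmodified game we make no claim outside \eqref{eq:par}. In particular, the numerical example of \citet{ST15} is not covered.
\end{remark}

\section{Differences between One- and Two-Factor Models}\label{sec:one}

If $D$ is an interval and $\xi$ is one-dimensional, the conclusion of Theorem~\ref{thm:main} never holds. As in the proof of Proposition~\ref{prop:eql}, pure equilibrium payoffs are locally uniformly bounded supersolutions. In one dimension they are therefore locally equi-Lipschitz, and convergence in mean implies locally uniform convergence.

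Now take a compact neighbourhood of a point of the attrition region on which $V^*<f$. If (i) holds, both payoffs are eventually below the follower payoffs on this neighbourhood. Then neither firm invests there, which contradicts (ii).

The reason is that a linear Brownian motion hits points. Even a single investment point has a large effect on the rival, and a firm can make a small concession only by randomizing. This fits the discrete randomization found by \citet{DGM22}. In the plane, a small concession can be made by investing on a small set.

\section{Concluding Remarks}\label{sec:concl}

For the two-factor games considered here, the attrition rate $\mu^*/g$ does not depend on deliberate randomization or on exact symmetry. It also describes, on a large scale, equilibria in which slightly different firms follow deterministic rules.

The theorem does not select the attrition equilibrium: other equilibria of nearby games may stay far from it. The proof is not constructive and gives no rate of convergence. Three extensions remain open. One is to remove the finite-energy condition. A second is to allow different sunk costs, which give the firms different preemption regions. A third is to treat three or more factors, since our proof of Proposition~\ref{prop:finite} uses the geometry of the plane.

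\appendix
\section{Appendix: Proofs}

We work in the setting of Section~\ref{subsec:pure} and write $w_i:=-a_i=V_i-\ell_i$ and $w_i^\eps:=-a_i^\eps$. The functions $\lambda_i$, $K_i$ and $\rho$ always depend on $\eps$. Constants $C$ are locally uniform in $D$ and independent of small $\eps$. By \eqref{eq:sys},
\begin{equation}\label{eq:au}
\cL a_i^\eps=c_i-\theta_i^\eps-m_j^\eps,\qquad(\cL+\lambda_i)u_j^\eps=k_j-\theta_j^\eps .
\end{equation}
In particular $\Delta w_i^\eps\le C$. Similarly $\Delta V_i^\eps\le C$, and the mean value inequality gives
\begin{equation}\label{eq:hartogs}
\liminf_\eps V_i^\eps(x^\eps)\ge V_i(x)\qquad\text{whenever }x^\eps\to x\in D .
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:limit}]
(i) By \eqref{eq:dual}, $(a_i^\eps)^+\to0$ in $L^3_\loc(N)$. So $V_i\ge\ell_i$ on $N$, and by Lemma~\ref{lem:mp} on $D$. As a nonnegative supersolution, $V_i$ then dominates $V_i^*$. The set $Q_i$ is closed by lower semicontinuity. On $\{c_i<0\}$ we have $\cL w_i\ge-c_i>0$, so $w_i>0$ there by the strong minimum principle. Hence $Q_i\subset N$. By \eqref{eq:hartogs},
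\begin{equation}\label{eq:off}
a_i^\eps<0\text{ for small $\eps$, on any compact subset of }D\setminus Q_i .
\end{equation}
This gives $Z_i\subset Q_i$. It also shows that, on any compact set and for small $\eps$, $\chi=1$ near $\{a_i^\eps\ge0\}$. We may thus ignore $\chi$ in all local estimates.

(ii) On a disc $B_t(x_0)\Subset N$ we have $\Delta a_i^\eps\ge\Theta(a_i^\eps)-C_0$ wherever $a_i^\eps>0$, for some $C_0>0$. The function
\[
b(x):=C_0^{1/3}\eps+\frac{(8\eps^3)^{1/2}\,t}{t^2-|x-x_0|^2}
\]
satisfies $\Delta b\le\Theta(b)-C_0$ and is infinite on the boundary of the disc. So $a_i^\eps-b$ has no positive maximum. Together with \eqref{eq:off}, this gives
\begin{equation}\label{eq:aeps}
a_i^\eps\le C\eps,\qquad\theta_i^\eps\le C .
\end{equation}
Let $\theta_i$ be a local weak$^*$ limit of $\theta_i^\eps$. It vanishes outside $Q_i$. Since $\theta_i^\eps u_j^\eps=a_i^\eps m_i^\eps/3\to0$ in $L^1_\loc$, we have $\theta_iu_j=0$ a.e.

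Outside $Z_j$, the function $\cL a_i=c_i-\theta_i$ is locally bounded. So $a_i\in W^{2,p}_\loc$ there, and $\cL a_i=0$ a.e.\ on $\{a_i=0\}$. Thus $\theta_i=c_i\ne0$, and therefore $u_j=0$, a.e.\ on $Q_i\setminus Z_j$.

Outside $Z_i$ we have $\cL u_j=k_j-\theta_j$. A zero of $u_j$ is not in $Q_j$, so $\cL u_j=k_j>0$ would hold near it. This is impossible for a nonnegative function. Hence $u_j>0$ and $\theta_i=0$ outside $Z_i$. It follows that $\cL V_i=\theta_i+m_j$ vanishes outside $Z_1\cup Z_2$.

(iii) Let $x\in Q_i$. Then $w_i\ge0$, $w_i(x)=0$ and $\Delta w_i\le C-m_j$. By Riesz's formula, the mean of $w_i$ over $\partial B_{2t}(x)$ is at most $Ct^2-\frac{\log2}{2\pi}m_j(B_t(x))$. So $m_j(B_t(x))\le Ct^2$, and the restriction of $m_j$ to $Q_i$ is absolutely continuous. It is carried by $Q_j$. The set $(Q_i\cap Q_j)\setminus Z_i$ is Lebesgue null, because $u_i=g_i>0$ on it while $u_i=0$ a.e.\ on it by (ii).

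(iv) Let $p^\eps:=(V_i^*-V_i^\eps)^+$. By (i), $p^\eps\rightharpoonup0$. Since $V_i^\eps$ is a supersolution, $\|p^\eps\|^2\le\ip{V_i^*}{p^\eps}\to0$. Since $V_j^\eps$ is a supersolution, $\ip{V_i^*}{V_j^\eps}\le\ip{V_i^\eps+p^\eps}{V_j^\eps}$. Now let $\eps\to0$.
\end{proof}

Proposition~\ref{prop:finite} requires three lemmas. The first gives two local estimates.

\begin{lemma}\label{lem:est}
Let $B'\Subset B\Subset D$ be discs.
\begin{enumerate}
\item $\int_BK_i|\nabla a_i^\eps|^2\le C$.
\item If $p\in C(\overline B)$, $0\le p\le1$ and $(\cL+\lambda_i)p\le1$ in $B$, then $p\le Cu_j^\eps$ on $B'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\Theta''(a_i^\eps)|\nabla a_i^\eps|^2=\Delta\theta_i^\eps-\lambda_i\Delta a_i^\eps\le\Delta\theta_i^\eps+C\lambda_i$. For a cutoff $\zeta\ge0$ this gives
\[
\int\zeta K_i|\nabla a_i^\eps|^2\le\int\theta_i^\eps\,\Delta(\zeta u_j^\eps)+C\int\zeta m_i^\eps .
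\]
By \eqref{eq:dual} and \eqref{eq:au}, $\Delta(\zeta u_j^\eps)$ and $\zeta m_i^\eps$ are bounded in $L^1$. Now use \eqref{eq:aeps}.

(ii) Fix $x\in B'$. Choose $C_1$, independently of $x$, so that $P:=p-C_1|\cdot-x|^2\le0$ on $\partial B$. Then $(\cL+\lambda_i)P\le1+4C_1$. Take $C$ with $Cg_j\ge1$ and $Ck_j\ge1+4C_1$ on $B$. On the set $\{P>Cu_j^\eps\}$ we have $u_j^\eps<g_j$, hence $\theta_j^\eps=0$ and $(\cL+\lambda_i)(P-Cu_j^\eps)\le0$. By the maximum principle this set is empty. Evaluate at $x$.
\end{proof}

Part (iii) of the next lemma says that a randomizing firm reacts infinitely strongly.

\begin{lemma}\label{lem:source}
Let $x_0\in D$ satisfy $u_1(x_0),u_2(x_0)>0$, and write $B_s=B_s(x_0)$. Fix a sufficiently small $\delta>0$. Let $z$ solve $(\cL+\rho)z=0$ in $B_\delta$ with $z=1$ on $\partial B_\delta$. Call $s\in(0,\delta/10)$ \emph{good} if $z\ge0.9$ on $\partial B_s$ for all small $\eps$. After passing to a subsequence, the following hold.
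\begin{enumerate}
\item There are arbitrarily small good radii.
\item If $s$ is good, $\eps$ is small and $x'\in B_s$, then
\begin{align*}
G_\rho(x,x')&\ge\frac1{8\pi}\log\Bigl(\frac{\delta}{10s}\Bigr)\,z(x)z(x')&&\text{for }x\in\overline B_s,\\
G_\rho(x,x')&\le\frac{10}9\,z(x')\max_{\partial B_s}G(x,\cdot)&&\text{for }x\notin\overline B_s .
\end{align*}
\item If $x_0\in Z_i$, then $\int_{B_s}K_iz^2\to\infty$ for every $s\in(0,\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y_i$ solve $(\cL+\lambda_i)y_i=0$ in $B_\delta$ with boundary values $1$. The Feynman--Kac formula gives $0<z\le y_i\le1$ and $z\ge y_1+y_2-1$. By \eqref{eq:au} and the maximum principle,
\[
u_j^\eps\le y_i\sup_{B_\delta}u_j^\eps+C\delta^2 .
\]
Put $\eta:=\min_ju_j(x_0)/100$. Choose $\delta$ so small that $C\delta^2\le\eta$ and that $\sup_{B_\delta}u_j^\eps\le u_j(x_0)+\eta$ for small $\eps$. This is possible by \eqref{eq:hartogs} and the upper semicontinuity of $u_j$. Then $y_i\ge0.97$ wherever $u_j^\eps\ge u_j(x_0)-\eta$. Hence, in $B_\delta$,
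\begin{equation}\label{eq:surv}
z\ge0.9\quad\text{wherever }u_j^\eps\ge u_j(x_0)-\eta\text{ for both }j .
\end{equation}

(i) The means of $u_j$ over $\partial B_s$ tend to $u_j(x_0)$ as $s\to0$, and
\[
\int_0^\delta\bigl(\osc_{\partial B_s}u_j\bigr)^2\,\frac{ds}s\le2\pi\int_{B_\delta}|\nabla u_j|^2<\infty .
\]
So every interval $(0,s_0)$ contains a set of radii of positive measure for which $u_j\ge u_j(x_0)-\eta/2$ on $\partial B_s$ for both $j$. For $s_1>0$, the Sobolev inequality on circles gives
\[
\int_{s_1}^\delta\sup_{\partial B_s}|u_j^\eps-u_j|^2\,ds\le C(s_1)\,\|u_j^\eps-u_j\|_{L^2(B_\delta)}\|u_j^\eps-u_j\|_{H^1(B_\delta)}\to0 .
\]
Along a subsequence, the convergence is thus uniform on almost every circle. Apply \eqref{eq:surv}.

(ii) The upper bound is the maximum principle for $G_\rho(x,\cdot)$ in $B_s$. For the lower bound, start $\xi$ at $x\in\overline B_s$ and kill it at rate $r+\rho$. Let $\nu_x$ be its exit distribution from $B_{10s}$, divided by $z(x)$. Then
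\[
\int z\,d\nu_x=1,\qquad G_\rho\nu_x\le G_\rho(x,\cdot)/z(x).
\]
As $s$ is good, the killed process reaches $\partial B_s$ with probability at most $\frac{10}9z(x)$. From there, the Poisson kernel of $B_{10s}$ is at most $\frac{11}9$ times the uniform distribution. So $\nu_x$ is at most $\frac{110}{81}$ times the uniform distribution. The minimum $\nu:=\nu_x\wedge\nu_{x'}$ therefore satisfies $\int z\,d\nu\ge2-\frac{110}{81}>\frac12$.

Let $\zeta$ equal $1$ on $B_{10s}$ and $0$ outside $B_\delta$, and be harmonic in between. The equation for $z$ gives $\|z\zeta\|_\rho^2=\int z^2|\nabla\zeta|^2\le2\pi/\log(\delta/10s)$. By the symmetry of $G_\rho$ and the Cauchy--Schwarz inequality,
\[
\frac{G_\rho(x,x')}{z(x)z(x')}\ge\int G_\rho\nu_{x'}\,d\nu_x\ge\int G_\rho\nu\,d\nu\ge\frac{(\int z\zeta\,d\nu)^2}{\|z\zeta\|_\rho^2}\ge\frac1{8\pi}\log\frac\delta{10s}.
\]

(iii) Let $i=1$ and $y:=y_1$. We first show that, for small $\eps$,
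\begin{equation}\label{eq:yz}
y\le\tfrac{10}9z\quad\text{on }B_\delta\cap\{K_1>0\}.
\end{equation}
If $x_0\notin Q_2$, choose $\delta$ with $\overline B_\delta\cap Q_2=\emptyset$. Then $y=z$ by \eqref{eq:off}. So assume $x_0\in Q_2$.

For $x\in B_\delta$, let $x'$ be a nearest point at which some $w_l^\eps\le0$, and let $t:=|x-x'|$. Since $x_0\in Z_1$, we have $t\le2\delta$ for small $\eps$. In $B_t(x)$ no firm is active, so $|\Delta w_l^\eps|\le C$ there. In $B_{2t}(x')$ we have $\Delta w_l^\eps\le C$ and $w_l^\eps+C\eps\ge0$. Apply the mean value inequalities to $w_l^\eps+C\eps$ on the discs $B_t(x)\subset B_{2t}(x')$. This gives $w_l^\eps(x)\le C(\eps+\delta^2)$, with $C$ independent of $\delta$. Hence $\min(w_1^\eps,w_2^\eps)<\eta/2$ on $B_\delta$ for small $\delta$ and $\eps$.

On the other hand, $u_l(x_0)=g_l(x_0)$ for both $l$, and $u_l^\eps=g_l-w_l^\eps$. For small $\delta$, \eqref{eq:surv} thus gives $\max(w_1^\eps,w_2^\eps)>\eta/2$ on $\{z<0.9\}$. So $w_1^\eps-w_2^\eps$ has constant sign on each component of $\{z<0.9\}$. If a component meets $\{K_1>0\}$, then $w_2^\eps>\eta/2$ and $\lambda_2=0$ throughout it. On that component $y$ and $z$ solve the same equation, and $z=0.9\ge0.9\,y$ on its boundary. This proves \eqref{eq:yz} where $z<0.9$. Elsewhere it is trivial.

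Now suppose that $\int_{B_s}K_1z^2$ is bounded along a subsequence, for some $s<\delta/2$. By \eqref{eq:yz}, so is $\int_{B_s}K_1y^2$. Lemma~\ref{lem:est}(ii) gives $y\le Cu_2^\eps$ on $B_s$. By Cauchy--Schwarz and Lemma~\ref{lem:est}(i),
\begin{equation}\label{eq:gradl}
\int_{B_s}|\nabla\lambda_1|\,y^2\le C\int_{B_s}K_1|\nabla a_1^\eps|\,y\le C .
\end{equation}
Differentiate $\Delta y=(r+\lambda_1)y$ and apply Kato's inequality to get
\[
\Delta|\nabla y|\ge(r+\lambda_1)|\nabla y|-y|\nabla\lambda_1| .
\]
The function $\Phi:=y-y^2/2$ satisfies $0\le\Phi\le y$ and $\Delta\Phi\le(r+\lambda_1)\Phi-|\nabla y|^2$. Test Kato's inequality with $\zeta\Phi$, where $0\le\zeta\in C_c^\infty(B_s)$. The terms containing $r+\lambda_1$ cancel, and we obtain
\[
\int\zeta|\nabla y|^3\le\int\zeta|\nabla\lambda_1|\,y^2+\int\bigl(2|\nabla\zeta||\nabla y|^2+|\Delta\zeta||\nabla y|\bigr).
\]
The right side is bounded, by \eqref{eq:gradl} and Caccioppoli's inequality. So the functions $y$ are bounded in $W^{1,3}$ near $x_0$. In the plane this makes them equicontinuous.

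Since $y\ge z\ge0.9$ on arbitrarily small good circles, there is a fixed disc $B\subset B_s$ around $x_0$ on which $y\ge1/2$ for small $\eps$. By \eqref{eq:aeps},
\[
\int_Bm_1^\eps=\frac12\int_Ba_1^\eps K_1\le C\eps\int_BK_1y^2\to0 .
\]
This contradicts $x_0\in Z_1$.
\end{proof}

The last lemma says that the rival does react to any disturbance that reaches it.

\begin{lemma}\label{lem:react}
Let $\Omega$ be a component of $D\setminus Z_1$ that meets $Z_2$. Suppose that on each compact subset of $\Omega$, for small $\eps$, the functions $v^\eps$ are uniformly bounded and solve $(\cL+\rho)v^\eps=0$. If $\int_\Omega K_2(v^\eps)^2\to0$, then $v^\eps\to0$ locally uniformly in $\Omega$.
\end{lemma}

\begin{proof}
By Caccioppoli's inequality the $v^\eps$ are bounded in $H^1_\loc(\Omega)$. The $|v^\eps|$ are subharmonic, so it suffices to show that every limit point $v$ is zero. Lemma~\ref{lem:est}(ii) gives $|v^\eps|\le Cu_j^\eps$ locally, for both $j$. Since $m_1(\Omega)=0$, it follows that locally in $\Omega$
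\begin{equation}\label{eq:Lv}
|\cL v|\le Cm_2\qquad\text{and}\qquad|v|\le Cu_1 .
\end{equation}
Fix a disc $B\Subset\Omega\setminus Q_1$. By \eqref{eq:off}, $\rho=\lambda_2$ near $\overline B$ for small $\eps$.

\emph{Step 1: $\cL v=0$ in $B$.} Let $\partial$ be a partial derivative. Then $(\cL+\lambda_2)\partial v^\eps=-v^\eps\partial\lambda_2$. Let $q^\eps$ solve $(\cL+\lambda_2)q^\eps=0$ in $B$ with $q^\eps=\partial v^\eps$ on $\partial B$. Let $\psi$ solve $(\cL+\lambda_2)\psi=1$ in $B$ with zero boundary values. Extend $\psi$ by zero and apply Lemma~\ref{lem:est}(ii) in a larger disc. This gives $\psi\le Cu_1^\eps$ on $B$. By duality, Cauchy--Schwarz and Lemma~\ref{lem:est}(i),
\[
\int_B|q^\eps-\partial v^\eps|\le\int_B\psi\,|v^\eps||\nabla\lambda_2|\le C\int_BK_2|\nabla a_2^\eps||v^\eps|\to0 .
\]
So $q^\eps\to\partial v$ in distributions. The $|q^\eps|$ are subharmonic and bounded in $L^1(B)$, hence locally bounded. As in \eqref{eq:Lv} we obtain $|\partial\cL v|\le Cm_2$ locally in $B$.

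Thus $\cL v\in BV_\loc(B)\subset L^2_\loc(B)$, and $v\in W^{2,2}_\loc(B)$. By \eqref{eq:Lv}, $\cL v=0$ outside $Q_2$. By \eqref{eq:Lv} and Lemma~\ref{lem:limit}(ii), $v=0$ a.e.\ on $Q_2\cap B$. So $\cL v=0$ a.e.\ there too.

\emph{Step 2: $v=|\nabla v|=0$ on $Z_2\cap B$.} Let $p^\eps$ be either $v^\eps$ or $q^\eps$. By Step~1, its limit $p$ is smooth and $\cL p=0$. Consider a smaller disc on which $p$ does not vanish, say $p>0$. There $|p^\eps|\to p$ in $L^2_\loc$, and Kato's inequality gives
\[
0\le\lambda_2|p^\eps|\le-\cL|p^\eps|\longrightarrow0\quad\text{in distributions.}
\]
So $\cL(p^\eps-p)=-\lambda_2p^\eps\to0$ in $L^1_\loc$. Testing this with a cutoff times the bounded function $p^\eps-p$ shows that $p^\eps\to p$ strongly in $H^1_\loc$. For a cutoff $\zeta\ge0$ in the smaller disc, \eqref{eq:dual} now yields
\[
\int\zeta p\,dm_2=\lim_\eps\int\zeta p^\eps m_2^\eps\le C\lim_\eps\int\zeta\lambda_2|p^\eps|=0 .
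\]
So this disc does not meet $Z_2$.

\emph{Step 3: conclusion.} Suppose that the analytic function $v$ is not identically zero in $B$. At any zero, its Taylor series begins with a nonzero homogeneous harmonic polynomial in two variables. Hence $\{v=|\nabla v|=0\}$ is discrete in $B$. By \eqref{eq:dual}, $m_2$ has no atoms. So Step~2 gives $m_2(B)=0$. In other words, $v\equiv0$ on every such disc $B$ that meets $Z_2$.

By Lemma~\ref{lem:limit}(iii), $m_2(\Omega\cap Q_1)=0$. Since $m_2(\Omega)>0$, some disc $B\Subset\Omega\setminus Q_1$ does meet $Z_2$. The same identity, together with \eqref{eq:Lv} and Step~1, shows that $\cL v=0$ in all of $\Omega$. By analyticity, $v\equiv0$ in $\Omega$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:finite}]
In either part, suppose that there are $n+1$ such points $x_0,\dots,x_n$; in (ii) let $i=1$. Since $u_l=g_l$ on $Z_l$, both $u_1$ and $u_2$ are positive at each point. Apply Lemma~\ref{lem:source} at each of them, with disjoint closed discs $\overline B_\delta(x_l)$ and functions $z_l$.

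Whenever $x_l\in Z_i$, define
\[
\sigma_{il}:=\frac{\indi{B_{s_\eps}(x_l)}K_iz_l}{\int_{B_{s_\eps}(x_l)}K_iz_l^2},
\]
where $s_\eps\to0$ so slowly that the denominators tend to infinity. Then
\[
\int\sigma_{il}z_l=1,\qquad\int\sigma_{il}^2/K_i\to0 .
\]
By Lemma~\ref{lem:source}(ii), the functions $G_\rho\sigma_{il}$ are eventually uniformly bounded on each compact subset of $D\setminus\{x_l\}$. For each good radius $s$ and small $\eps$ they satisfy
\begin{equation}\label{eq:blow}
G_\rho\sigma_{il}\ge\frac1{8\pi}\log\Bigl(\frac\delta{10s}\Bigr)\,z_l\quad\text{on }\overline B_s(x_l).
\end{equation}

(i) For $\alpha\in\R^{n+1}$ take $\sigma_i=\sum_l\alpha_l\sigma_{il}$ in \eqref{eq:form}. By \eqref{eq:blow}, the diagonal entries $\int\sigma_{1l}G_\rho\sigma_{2l}$ tend to infinity. For $l'\ne l$, the maximum principle gives $G_\rho\sigma_{2l'}\le Cz_l$ on $B_\delta(x_l)$, so the off-diagonal entries stay bounded. The last two terms of \eqref{eq:form} are $o(1)|\alpha|^2$. The form is thus positive definite for small $\eps$, contrary to Lemma~\ref{lem:pot}(iii).

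(ii) Take $\sigma_1=\sum_l\alpha_l\sigma_{1l}$, $v=G_\rho\sigma_1$ and $\sigma_2=K_2v$. Then \eqref{eq:form} equals $\int K_2v^2-\int\sigma_1^2/K_1$. By Lemma~\ref{lem:pot}(iii) there are unit vectors $\alpha^\eps$ for which this is nonpositive. The corresponding functions $v^\eps$ satisfy $\int K_2(v^\eps)^2\to0$. After relabelling and passing to a subsequence, $|\alpha_0^\eps|\ge(n+1)^{-1/2}$.

Let $\Omega$ be a component of $D\setminus Z_1$ that meets $Z_2$ and has $x_0$ on its boundary. None of the $x_l$ lies in $\Omega$, so Lemma~\ref{lem:react} gives $v^\eps\to0$ in $\Omega$. On the other hand, the terms of $v^\eps$ with $l\ne0$ are bounded on $B_\delta(x_0)$. By \eqref{eq:blow}, for every sufficiently small good radius $s$ we therefore have $|v^\eps|\ge1$ on $\partial B_s(x_0)$ for small $\eps$. But $\Omega$ is connected and $x_0\in\partial\Omega$, so every small circle around $x_0$ meets $\Omega$. This is a contradiction.
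\end{proof}

\end{document}
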